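# Collaborative Fine-tuning with Small Messages: Leveraging One Shared Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative low-rank adaptation lets $k$ users learn two common factors while each keeps a small personal core. Ideally, this divides each user's data requirement by $k$. We determine whether that *linear speedup* is possible when tasks share only their subspaces and messages have the size of an adapter. We work with $d\times d$ matrix regression of fixed rank and noise level. If users draw their inputs independently, the optimal number of samples per user is $\tilde\Theta(1+d/\sqrt k)$. The lower bound is unconditional and allows unlimited rounds and computation. If a *single* random input is labelled by every user, the optimal number becomes $\tilde\Theta(1+d/k)$, and a polynomial-time protocol attains it. For growing rank and arbitrary tasks, the same protocol satisfies an oracle inequality with no assumption on similarity, alignment or conditioning.

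## 1 Introduction

Users who fine-tune a large model rarely have much labelled data, but they often have related tasks. CoLoRA (Magakyan et al., 2026) exploits this by giving user $i$ an adapter $U\Lambda_iV^\top$. The factors $U,V\in\mathbb R^{d\times r}$ are trained together, and the core $\Lambda_i$ is personal. Its federated implementation exchanges only the factors.

For linear regression, Magakyan et al. prove a per-user sample bound whose dimension term scales as $d/k$. Their theorem needs more than similar subspaces: the *average* adapter must also be large and well conditioned. This fails when users move the base model along the same directions with different signs. Such users have perfect subspace similarity, yet their adapters cancel. Personal cores are meant for exactly this situation, so we ask:

> *Is subspace similarity enough for a linear speedup with adapter-size messages, and if not, what is missing?*

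It is not enough. One labelled input common to all users supplies what is missing.

**Main contributions.**

- **A limit on every protocol.** With independent inputs and $B\ge d$ uploaded bits per user, the speedup is at most of order $\sqrt k\,B/d$, even for identical subspaces and perfect conditioning (Theorem 2). No hardness conjecture is used.
- **One shared prompt removes the limit.** For fixed rank and $B=\tilde O(d)$, we find the optimal sample complexity with and without a shared input, up to logarithms (Theorem 1). For $k=d$, it falls from $\tilde\Theta(\sqrt d)$ to $O(\log d)$.
- **A guarantee for arbitrary tasks.** With noiseless labels and $O(r^2)$ shared prompts, our protocol's error is at most a constant times the best CoLoRA approximation error, plus a relative error of order $r^2(1+d/k)/N$ (Theorem 3).

## 2 Preliminaries

The symbols $c,C$ denote positive absolute constants unless stated otherwise, and $\|\cdot\|$ is the spectral or Euclidean norm. A Gaussian matrix has i.i.d. standard normal entries.

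### 2.1 Regression with multiple tasks

User $i\in[k]$ has a task $M_i\in\mathbb R^{d\times d}$ and observes
$$y^i_j=\langle G^i_j,M_i\rangle+\sigma\epsilon^i_j,\qquad j\in[N].$$
The *prompts* $G^i_j$ are Gaussian matrices and the $\epsilon^i_j$ are independent standard normals. The model of Magakyan et al. has $\sigma=0$. Define
$$\mathrm{err}=\frac1k\sum_i\|\hat M_i-M_i\|_F^2,\qquad \mathrm{OPT}=\min_{U,V,\Lambda_i}\frac1k\sum_i\|M_i-U\Lambda_iV^\top\|_F^2,$$
where $U,V$ have $r$ orthonormal columns.

### 2.2 Task similarity

For rank-$r$ tasks with orthonormal column and row bases $U_i,V_i$, the similarity $\xi$ is the minimum of $\|U_i^\top U_j\|_F/\sqrt r$ and $\|V_i^\top V_j\|_F/\sqrt r$ over all pairs. If $\|M_i\|\le1$, projecting onto the subspaces of the first task gives $\mathrm{OPT}\le 2r(1-\xi^2)$. The alignment parameter of Magakyan et al. is
$$\gamma=\max_i\|M_i\|\Big/\sigma_r\Big(\frac1k\sum_iM_i\Big).$$

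Let $\mathcal T(r,\kappa)$ contain the task collections with $\xi=1$ and all nonzero singular values in $[1/\kappa,1]$. Our hard instance is the **signed ensemble**
$$M_i=\sum_{a=1}^r\lambda_{ia}u_av_a^\top,$$
where $(u_a)$ and $(v_a)$ are independent uniformly random orthonormal frames and the $\lambda_{ia}$ are independent uniform signs. It lies in $\mathcal T(r,1)$ and typically has $\gamma\gtrsim\sqrt k$.

### 2.3 Shared prompts and protocols

There are **$p$ shared prompts** if $G^1_j=\dots=G^k_j$ for $j\le p$ and the prompts are otherwise independent. Shared prompts are random, not chosen. Each user's own dataset has the same law for every $p$.

In a **$B$-bit protocol**, users write on a public board whose contents determine the next speaker. Each user writes at most $B$ bits in total. Rounds, computation, and public and private randomness are unrestricted. User $i$ computes $\hat M_i$ from the board and its own data. Everyone can simulate a server that reads the board, so downloads are free.

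## 3 Collaborative Probing

Our protocol, **CoProbe**, uses the labels of the shared prompts to decide how much weight, and which sign, each user should give to every other user.

**Algorithm 1 (CoProbe, $p\le N/2$).**

1. Users upload their labels on the shared prompts, forming $Y\in\mathbb R^{k\times p}$. Let $K$ be the orthogonal projector onto the column space of $Y$. If $p=0$, let $K=I_k$.
2. User $i$ forms three disjoint batches of $\lfloor N/6\rfloor$ private samples. Let $\tilde M_i^1,\tilde M_i^2,\tilde M_i^3$ be the batch averages of $yG$.
3. The server draws a Gaussian $Q\in\mathbb R^{d\times4r}$. Repeat $T=\lceil\log_2d\rceil$ times:
   - user $i$ uploads $A_i^b=(\tilde M_i^b)^\top Q$ for $b=1,2$;
   - the server returns $\bar A_i^b=\sum_jK_{ij}A_j^b$;
   - user $i$ uploads $\frac12(\tilde M_i^1\bar A_i^2+\tilde M_i^2\bar A_i^1)$, and the average of these uploads replaces $Q$.
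4. Let $\hat U$ be an orthonormal basis for the columns of $Q$. Obtain $\hat V$ in the same way from the transposed matrices.
5. User $i$ outputs $\hat M_i=\hat U\hat\Lambda_i\hat V^\top$, where $\hat\Lambda_i=\hat U^\top\tilde M_i^3\hat V$.

**Communication cost.** Let $\omega^2\ge\sigma^2+\max_i\|M_i\|_F^2$ be known, and put $L=dkN$. Labels are measured in units of $\omega$. Each uploaded number is clipped to $[-L^{CT},L^{CT}]$ and rounded to a multiple of $L^{-CT}$. The protocol then uses $O(\log d)$ rounds, polynomially many arithmetic operations, and $O((p+dr)\log^3L)$ bits per user.

**Related work.**

**Shared subspaces.** Besides Magakyan et al., trace regression with shared subspaces is studied in arXiv:2510.22106. Gaps between statistical and polynomial-time estimation are known for tensor SVD (Zhang and Xia, 2018), tensor regression (Luo and Zhang, 2024) and common subspaces (Agterberg, 2026). Those lower bounds rest on planted clique or on the low-degree method. With $K=I$, CoProbe is the familiar unfolding estimator from this literature. Its analysis uses the randomized range finder of Halko et al. (2011).

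**Communication lower bounds.** We reduce to one user through the Hellinger direct sum of Jayram (2009) and Braverman et al. (2016). The closest work is Dudeja and Hsu (2024), who use communication bounds to study tensor PCA and related problems. Their bound for an asymmetric matrix signal common to all samples still permits a linear speedup. Here each user has a hidden sign that persists across polynomially many samples. The new ingredient is a second-order bound for that case (Proposition 1).

**Common inputs.** Exchanging predictions on public inputs is an established federated technique (Li and Wang, 2019). Closest in spirit, Xiang and Zhou (2026) show that calibration metadata can resolve source-specific ambiguities in sparse estimation. Their computational separation assumes hardness of sparse PCA. Our side information is one ordinary labelled sample, and our separation, which concerns communication, is unconditional.

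## 4 Theoretical Understanding of Shared Prompts

### 4.1 Theoretical results

Let $N^*(p)$ be the least $N$ for which some $B$-bit protocol with $p$ shared prompts achieves $\mathrm{err}\le0.1r$ with probability at least $0.9$ on every instance of $\mathcal T(r,\kappa)$.

**Theorem 1.** *There is an absolute constant $\sigma_0$ with the following property. Fix $r$, $\kappa\ge1$ and $\sigma\ge\sigma_0$. For all large $d$, all $k\le d^2$, and $B=\lceil d\log^4d\rceil$,*
$$\frac{c'\,d}{\sqrt k\,\log^4d}\le N^*(0)\le C'\Big(\frac d{\sqrt k}+\log d\Big),\qquad \frac{c'\,d}{k}\le N^*(1)\le C'\Big(\frac dk+\log d\Big),$$
*where $c',C'>0$ depend only on $r,\kappa,\sigma$. CoProbe attains both upper bounds.*

*Proof.* See Appendix C. ∎

The mechanism is simplest for $M_i=\lambda_iuv^\top$. The shared label is $\lambda_i\,u^\top Gv$ plus noise. It says almost nothing about $u$ or $v$, but it correlates with $\lambda_i$ through a coefficient common to all users. Weighting users by this label therefore prevents cancellation. The next theorem shows that interaction cannot substitute for it.

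**Theorem 2.** *Let $p=0$, $r\le cd$, $\sigma\ge\sigma_0$ and $B\ge d$. If*
$$N\le c\,\frac{\sigma^2d^2}{B\sqrt k},$$
*then on the signed ensemble every $B$-bit protocol has $\mathbb E\|\hat M_i-M_i\|_F^2\ge0.9r$ for every user $i$.*

*Proof.* See Appendix A.4. ∎

The zero adapter has error $r$, so in this range users barely improve on the frozen model. In particular, some dependence on $\gamma$ is unavoidable in a linear-speedup theorem with independent prompts and adapter-size communication.

The same argument limits efficient similarity measurement, a problem raised by Magakyan et al. It also extends to their noiseless model.

**Corollary 1.** *Let $p=0$, $r\le cd$ and $B\ge d$.*

*(a) Suppose $\sigma\ge\sigma_0$ and $N\le c\sigma^2d^2/(rB\sqrt k)$. Compare the signed ensemble with its variant in which each user draws its own independent frames. For every $B$-bit protocol, the two laws of the board are within total variation $0.1$.*

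*(b) Suppose $\sigma=0$, $d$ is even, $k\le e^{cd}$, $C\le r_1<r$, and $N\le cr_1d^2/(B\sqrt k)$. There is a distribution on rank-$r$ tasks, with $\xi^2\ge1-r_1/r$ and with condition number at most $2$ with high probability, on which every $B$-bit protocol has $\mathbb E\,\mathrm{err}\ge0.8(r-r_1)$.*

*Proof.* See Appendix A.5. ∎

The constants in Theorem 1 may grow quickly with $r$. A few more shared prompts give explicit polynomial bounds for arbitrary tasks.

**Theorem 3.** *Let the $M_i$ be arbitrary, $4r\le d$, and $N\ge6+\log k$. For $2r^2+2\le p\le N/2$, CoProbe satisfies*
$$\mathbb E\,\mathrm{err}\le C\left[\mathrm{OPT}+\frac{\sigma^2r^2}{p}+\frac{\omega^2}{N}\Big(r^2+\frac{dr\sqrt p}{k}\Big)\right].$$
*For $p=0$, it satisfies $\mathbb E\,\mathrm{err}\le C[\mathrm{OPT}+\omega^2(r^2+dr/\sqrt k)/N]$.*

*Proof.* See Appendix B.3. ∎

**Corollary 2.** *Let $\sigma=0$, $p=r^2$, $4r\le d$ and $\varepsilon\le1/2$. On $\mathcal T(r,\kappa)$, restarted CoProbe with unrounded messages achieves $\mathbb E\max_i\|\hat M_i-M_i\|_F^2\le\varepsilon r$ using*
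$$N=O\big((r^2+\log k+\kappa^2r^2d/k)\log(1/\varepsilon)\big).$$

*Proof.* See Appendix B.4. ∎

For comparison, the bound of Magakyan et al. for independent prompts is, up to logarithms,
$$\varrho^4\min(\varrho^4r^2,rk)(dr/k+r^2)+\kappa^4r^3\log(1/\varepsilon),\qquad \varrho=\max(\kappa,\gamma).$$
Corollary 2 removes $\gamma$ and lowers the powers of $\kappa$ and, for large $k$, of $r$. It does place $\log(1/\varepsilon)$ on every term.

### 4.2 A second-order compression inequality

For $\Theta\in\mathbb R^{n\times n}$ with $\|\Theta\|_F<1$, let $P_\Theta$ be the law of $N$ independent samples $(G,y)$, where $G$ is Gaussian and
$$y=\langle G,\Theta\rangle+\sqrt{1-\|\Theta\|_F^2}\,\epsilon.$$
Put $\bar P_\Theta=\frac12(P_\Theta+P_{-\Theta})$ and $h^2(\mu,\mu')=\frac12\sum_a(\sqrt{\mu(a)}-\sqrt{\mu'(a)})^2$. Write $\phi P$ for the law of $\phi(X)$ when $X\sim P$.

**Proposition 1.** *Let $B\ge n\ge8$ and $\rho^2(N+n)\le cn$. Let $u,v$ be independent uniform unit vectors in $\mathbb R^n$. Every function $\phi$ of the data with at most $2^B$ values satisfies*
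$$\mathbb E_{u,v}\,h^2\big(\phi\bar P_{\rho uv^\top},\,\phi P_0\big)\le C\Big(\frac{\rho^2NB}{n^2}\Big)^2.$$

*Proof.* See Appendices A.1–A.3. ∎

The square produces $\sqrt k$ after summing over users. A Taylor expansion at zero does not suffice, because the user's total signal $\rho^2N$ can be polynomially large. We instead bound second derivatives along the whole path from $-\rho uv^\top$ to $\rho uv^\top$. We do this by splitting two pure-noise datasets off the user's data and using a Poincaré inequality for the remaining posterior.

## 5 Discussion

With adapter-size messages, the value of collaboration depends on how the users' datasets overlap. Independent prompts give a square-root speedup in the worst case, and one common prompt gives a linear one. This suggests asking all users to label a small common set of inputs.

The results concern Gaussian linear regression. The bounds match up to logarithms for fixed rank and $B=\tilde O(d)$. We do not determine the optimal dependence on growing $r$ or on polynomially larger $B$. The lower bound also needs label noise or imperfect similarity, so the case $\sigma=0$, $\xi=1$ remains open.

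## Appendix A: Lower bounds

Write $w=(u,v)\in S^{n-1}\times S^{n-1}$ and $m=uv^\top$. Call a law $\nu$ of $w$ *regular* if it is invariant under $w\mapsto-w$ and
$$\operatorname{Var}_\nu f\le\frac2n\mathbb E_\nu\|\nabla f\|^2\tag{1}$$
for every smooth $f$ on $\mathbb R^{2n}$.

### A.1 The posterior of one user

**Lemma 1.** *Let $n\ge8$ and $s^2(N+n)\le cn$. Let $w$ be uniform and $X\sim P_{sm}$. The posterior of $w$ given $X$ is regular with probability at least $1-Ce^{-cn}$.*

*Proof.* The posterior has density proportional to $e^{-W}$, where
$$W=\frac1{2(1-s^2)}\sum_j(y_j-s\langle G_j,m\rangle)^2.$$
This is even in $w$. Along a unit-speed geodesic, $\ddot m=2\dot u\dot v^\top-m$, which has nuclear norm at most $2$. Put $\Gamma^2=\sup_w\sum_j(u^\top G_jv)^2$. Dropping the nonnegative term involving $\dot m$ gives
$$\ddot W\ge-4\Big(s^2\Gamma^2+|s|\,\Big\|\sum_jy_jG_j\Big\|\Big).$$
Substituting the labels gives $\|\sum_jy_jG_j\|\le|s|\Gamma^2+\|\sum_j\epsilon_jG_j\|$.

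The number $\Gamma$ is the injective norm of an $N\times n\times n$ Gaussian tensor, and $\sum_j\epsilon_jG_j$ is $\|\epsilon\|$ times a Gaussian matrix. By the standard net bounds, with probability $1-Ce^{-cn}$,
$$\Gamma^2\le C(N+n),\qquad \Big\|\sum_j\epsilon_jG_j\Big\|\le C\sqrt{n(N+n)}.$$
On this event $\ddot W\ge-n/4$.

The Bakry–Émery criterion states that $\mathrm{Ric}+\mathrm{Hess}\,W\succeq\lambda>0$ implies a Poincaré inequality with constant $1/\lambda$. Here $\mathrm{Ric}=n-2$, so we may take $\lambda=n/2$. The ambient gradient dominates the Riemannian one, which gives (1). ∎

We record three consequences of regularity. First, $\mathbb E_\nu w=0$, so (1) gives $\mathbb E_\nu ww^\top\preceq\frac2nI$. Hence
$$\Sigma_u=\mathbb E_\nu uu^\top,\quad\Sigma_v=\mathbb E_\nu vv^\top,\quad\bar m=\mathbb E_\nu m\quad\text{have}\quad\|\cdot\|\le\tfrac2n,\quad\|\cdot\|_F\le\tfrac2{\sqrt n}.\tag{2}$$

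Second, applying (1) to $g=f-\mathbb E_\nu f$ and to $g^2$ gives
$$\|g\|_4^4\le\tfrac4{n^2}\|\nabla f\|_4^4+\tfrac8n\|g\|_4^2\|\nabla f\|_4^2,$$
with norms in $L^4(\nu)$. Thus $\|g\|_4\le3n^{-1/2}\|\nabla f\|_4$. Applying this to linear forms, and then to bilinear forms, gives
$$\|\langle b,w\rangle\|_4\le\frac{3\|b\|}{\sqrt n},\qquad\|u^\top Dv\|_4\le|\langle D,\bar m\rangle|+\frac{13\|D\|_F}n.\tag{3}$$

Third, the gradient of an even tensor-valued polynomial $f$ has mean zero. Two applications of (1) therefore give
$$\mathbb E_\nu\|f\|_F^2\le\|\mathbb E_\nu f\|_F^2+\frac4{n^2}\mathbb E_\nu\|\nabla^2f\|_F^2.\tag{4}$$
Iterating a functional inequality in this way follows Adamczak and Wolff (2015).

### A.2 Compressing two Gaussian matrices

**Lemma 2.** *Let $\nu$ be regular and let $Z_1,Z_2$ be independent $n\times n$ Gaussian matrices. Let $A$ be any random variable with at most $2^B$ values, where $B\ge n$. Define*
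$$\ell(w)=\mathbb E[u^\top Z_1v\mid A],\qquad q(w)=\mathbb E[(u^\top Z_1v)(u^\top Z_2v)\mid A].$$
*Then $\mathbb E\,\mathbb E_\nu[\ell^4+q^2]\le CB^2/n^4$.*

*Proof.* For a random tensor $\Phi$, let $e_a$ be a unit tensor in the direction of $\mathbb E[\Phi\mid A=a]$. Jensen's inequality gives
$$\mathbb E\|\mathbb E[\Phi\mid A]\|_F^j\le\mathbb E\max_a|\langle\Phi,e_a\rangle|^j,\qquad j\ge1.\tag{5}$$
Suppose $\langle\Phi,e\rangle=\mathrm{vec}(Z_1)^\top T_e\,\mathrm{vec}(Z_2)$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt x\|T_e\|_F+x\|T_e\|)$ with probability at most $2e^{-x}$. A union bound in (5) then gives
$$\mathbb E\|\mathbb E[\Phi\mid A]\|_F^2\le C\sup_{\|e\|_F=1}\big(B\|T_e\|_F^2+B^2\|T_e\|^2\big).\tag{6}$$

*The term $\ell$.* Let $D=\mathbb E[Z_1\mid A]$. By (5), $\mathbb E\|D\|_F^4\le CB^2$. By Jensen's inequality and (2), $\mathbb E\langle D,\bar m\rangle^4\le3\|\bar m\|_F^4\le C/n^2$. Now use (3) and $B\ge n$.

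*The term $q$.* This is an even quartic polynomial. Applying (4) twice,
$$\mathbb E_\nu q^2\le(\mathbb E_\nu q)^2+\frac4{n^2}\|\mathbb E_\nu\nabla^2q\|_F^2+\frac{16}{n^4}\|\nabla^4q\|_F^2.\tag{7}$$
For the first term, Jensen's inequality and (3) give
$$\mathbb E(\mathbb E_\nu q)^2\le\mathbb E_{\nu\otimes\nu}\langle u,u'\rangle^2\langle v,v'\rangle^2\le81/n^2.$$
For the third, $\|\nabla^4q\|_F\le24\|\mathbb E[Z_1\otimes Z_2\mid A]\|_F$. Its second moment is at most $CB^2$ by (6).

For the second, each block of $\mathbb E_\nu\nabla^2q$ is a sum of at most four conditional expectations. Up to transposition and exchange of $Z_1,Z_2$, the matrices inside them are
$$Z_1\Sigma_vZ_2^\top,\qquad Z_1^\top\Sigma_uZ_2,\qquad Z_1\bar m^\top Z_2,\qquad\langle Z_2,\bar m\rangle Z_1.$$
For the first three, $T_e$ is, up to row and column permutations, the Kronecker product of $e$ with a matrix from (2) or its transpose. So (6) gives $C(B/n+B^2/n^2)$. For the fourth, the factor $\langle Z_2,\bar m\rangle$ comes out of the maximum in (5). Independence then gives $C\|\bar m\|_F^2B\le CB/n$.

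Since $B\ge n$, every term of (7) has expectation at most $CB^2/n^4$. ∎

### A.3 Proof of Proposition 1

*Step 1: a scalar inequality.* Every positive smooth $f$ on $[-1,1]$ satisfies
$$\Big(\sqrt{\tfrac{f(1)+f(-1)}2}-\sqrt{f(0)}\Big)^2\le C\int_{-1}^1\Big(\frac{f''^2}f+\frac{f'^4}{f^3}\Big)dt.\tag{8}$$
To see this, put $g=\sqrt f$, $x=g(1)$ and $z=g(-1)$. Then
$$0\le\sqrt{\tfrac{x^2+z^2}2}-\tfrac{x+z}2\le\frac{(x-z)^2}{4(x+z)}\le\tfrac12(\sqrt x-\sqrt z)^2\le\int\big((f^{1/4})'\big)^2,$$
and $|\frac{x+z}2-g(0)|\le\frac12\int|g''|$. Both integrands are at most $|f''|f^{-1/2}+f'^2f^{-3/2}$. Cauchy–Schwarz gives (8).

Apply (8) to $f_a(t)=P_{t\rho m}(\phi=a)$, discarding values $a$ with null preimage. It remains to prove, for each $t\in[-1,1]$,
$$\mathbb E_w\sum_a\Big(\frac{f_a''^2}{f_a}+\frac{f_a'^4}{f_a^3}\Big)(t)\le\frac{C\rho^4N^2B^2}{n^4}.\tag{9}$$

*Step 2: splitting the data.* Under $P_\Theta$, each pair $(G,y)$ is jointly Gaussian with standard marginals and cross-covariance $\Theta$. Hence, for independent $X_b\sim P_{3t_b\rho m}$,
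$$X=(X_0+X_1+X_2)/\sqrt3\ \sim\ P_{(t_0+t_1+t_2)\rho m}.$$
Set $t_0=t$ and differentiate in $t_1,t_2$ at zero. The score of $P_\Theta$ at $\Theta=0$ is $\sum_jy_jG_j$. Let $S_b$ be this statistic for $X_b$, and let $A=\phi(X)$. Then
$$\frac{f_a'}{f_a}=3\rho\,\mathbb E[\langle S_1,m\rangle\mid A=a,w],\qquad\frac{f_a''}{f_a}=9\rho^2\,\mathbb E[\langle S_1,m\rangle\langle S_2,m\rangle\mid A=a,w],$$
where now $X_1,X_2\sim P_0$ are independent of $(w,X_0)$.

*Step 3: conditioning.* Let $y^{(b)}$ be the label vector of $X_b$, and put $\mathcal H=(X_0,y^{(1)},y^{(2)})$. Given $\mathcal H$:

- $S_b=\|y^{(b)}\|Z_b$ for independent Gaussian matrices $Z_1,Z_2$;
- $(Z_1,Z_2,A)$ is independent of $w$;
- the law $\nu$ of $w$ is its posterior given $X_0$.

Define $\ell,q$ as in Lemma 2, conditionally on $\mathcal H$. By Jensen's inequality, the left side of (9) is at most
$$81\rho^4\,\mathbb E\Big[\|y^{(1)}\|^2\|y^{(2)}\|^2\,\mathbb E_\nu q^2+\|y^{(1)}\|^4\,\mathbb E_\nu\ell^4\Big].$$
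If $\nu$ is regular, apply Lemma 2. Otherwise, Jensen's inequality bounds the conditional means of $q^2$ and $\ell^4$ by $1$ and $3$. By Lemma 1 this second case has probability at most $Ce^{-cn}\le CB^2/n^4$, and it is independent of $y^{(1)},y^{(2)}$. Finally, $\mathbb E\|y^{(b)}\|^4\le3N^2$. This proves (9). ∎

### A.4 Proof of Theorem 2

We use the following direct sum (Braverman et al., 2016, Lemma 2, based on Jayram, 2009). Fix two input laws $\mu_0,\mu_1$ and a private-coin protocol. For $b\in\{0,1\}^k$, let $\Pi_b$ be the law of the board when the inputs are independent and user $i$ has law $\mu_{b_i}$. Then
$$h^2(\Pi_{\mathbf1},\Pi_{\mathbf0})\le C\sum_ih^2(\Pi_{e_i},\Pi_{\mathbf0}).\tag{10}$$

Fix the public coins. Projecting onto a convex set containing $M_i$ cannot increase the error, so assume $\|\hat M_i\|\le1$ and $\|\hat M_i\|_F^2\le r$.

*Reduction to rank one.* Fix $a$ and condition on all vectors and signs of the other components. Then $w=(u_a,v_a)$ is uniform on the unit spheres of two known subspaces of dimension $n=d-r+1\ge d/2$.

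Restrict each prompt to these subspaces. Subtract the known components from its label, and multiply the result by $\rho=(1+\sigma^2)^{-1/2}$. Given $w$, the reduced datasets are independent with law $\mu_1=\bar P_{\rho m}$. The remaining prompt entries are independent of them and serve as private coins. Take $\mu_0=P_0$. The hypothesis of Proposition 1 holds because $N\le c\sigma^2d$ and $\sigma\ge\sigma_0$.

*The board is uninformative.* In both $\Pi_{e_i}$ and $\Pi_{\mathbf0}$, the other users' data are independent of $w$. Once those data and all coins are fixed, the board is a function of user $i$'s reduced data with at most $2^B$ values. Joint convexity of $h^2$ and Proposition 1 give
$$\mathbb E_wh^2(\Pi_{e_i},\Pi_{\mathbf0})\le C\delta^2/k,\qquad \delta=\frac{\sqrt k\,NB}{\sigma^2d^2}.$$
By (10), $\mathrm{TV}\le\sqrt2h$ and the triangle inequality,
$$\mathbb E_w\mathrm{TV}(\Pi_{\mathbf1},\Pi_{\mathbf0})\le C\delta,\qquad\mathbb E_w\mathrm{TV}(\Pi_{\mathbf1},\Pi_{e_i})\le C\delta.\tag{11}$$

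*The user's own data.* The probability of a board given the inputs and coins factorizes over users. So, given $w$ and the board, user $i$'s data and coins have the same law in experiments $\mathbf1$ and $e_i$. The second bound in (11) thus holds for that user's entire view.

In experiment $e_i$, the output $\hat M_i$ is independent of $w$ given the user's reduced data and $\lambda_{ia}$. Lemma 1 and (2) give $\mathbb E\|\hat M_iv_a\|\le\sqrt{2r/n}+Ce^{-cn}$ there. In the true experiment, therefore,
$$\mathbb E|u_a^\top\hat M_iv_a|\le\sqrt{2r/n}+Ce^{-cn}+C\delta\le0.05$$
if the constant in the theorem is small enough. (Since $1\le r\le cd$, a small constant also forces $n$ to be large.) It follows that
$$\mathbb E\|\hat M_i-M_i\|_F^2\ge r-2\sum_a\mathbb E|u_a^\top\hat M_iv_a|\ge0.9r.\qquad∎$$

### A.5 Proof of Corollary 1

(a) Passing from $\mu_1$ to $\mu_0$ deletes one component and adds $1$ to the noise variance. By (11), deleting all $r$ components in turn changes the law of the board by at most $Cr\delta$.

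For independent frames, the same reduction gives $\mu_1=\mathbb E_w\bar P_{\rho m}$. By convexity, the bound of Proposition 1 also holds for this mixture. Both chains end at pure noise of variance $\sigma^2+r$, so the two original laws are within $Cr\delta\le0.1$.

(b) Make $M_i$ block diagonal with two blocks of size $d/2$. The first is a signed ensemble of rank $r-r_1$. The second has $r_1$ nonzero columns with independent $\mathcal N(0,2/d)$ entries, drawn separately for each user. The common block gives the claimed similarity. Gaussian singular value bounds give the claimed conditioning.

Given the prompts, the second block adds centered Gaussian noise to user $i$'s labels. Its covariance is $\Sigma_i=\frac2d\mathcal G_i\mathcal G_i^\top$, where $\mathcal G_i$ is an $N\times dr_1/2$ Gaussian matrix. Since $N\le cdr_1$ and $k\le e^{cd}$, all users have $\Sigma_i\succeq\frac{r_1}2I$ with probability at least $0.99$.

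A user holding data for the first block with $\sigma^2=r_1/2$ can then simulate the noiseless data. It draws the missing prompt entries and adds noise of covariance $\Sigma_i-\sigma^2I$. Apply Theorem 2 to the projected first block of the output, whose error is always at most $4(r-r_1)$. The expected error is at least $(0.9-0.04)(r-r_1)$. ∎

## Appendix B: Analysis of CoProbe

We use two standard facts about an $a\times b$ Gaussian matrix $\Omega$: $\mathbb E\|\Omega\|^2\le C(a+b)$, and $\mathbb E\|\Omega^+\|_F^2=a/(b-a-1)$ when $b\ge a+2$.

### B.1 Comparison with Gaussian noise

**Lemma 3.** *Let $D_i=\tilde M_i-M_i$ come from private batches of size $N_0\ge c\log k$. There is a random $\tau$ with $\mathbb E\tau^2\le C\omega^2/N_0$ such that every nonnegative convex $\Phi$ satisfies*
$$\mathbb E\Phi(D_1,\dots,D_k)\le\mathbb E\Phi(\tau Z_1,\dots,\tau Z_k),$$
*where the $Z_i$ are Gaussian matrices independent of each other and of $\tau$.*

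*Proof.* By Jensen's inequality, we may replace each $yG-M_i$ by $yG-y'G'$, where $(G',y')$ is an independent copy. The pairs $(G_\pm,y_\pm)=(G\pm G',y\pm y')/\sqrt2$ are again independent copies, and $yG-y'G'=y_+G_-+y_-G_+$. By convexity and symmetry, we may replace this by $2y_+G_-$.

The batch average is now $\tau_iZ_i$, with $\tau_i=2\|y^i_+\|/N_0$. Adding independent Gaussian noise raises each $\tau_i$ to $\tau=\max_i\tau_i$ and can only increase the expectation. Chi-square tails give $\mathbb E\tau^2\le C\omega^2(N_0+\log k)/N_0^2$. ∎

### B.2 Estimating the shared factors

Let $P=\hat U\hat U^\top$ and $H=\frac1k\sum_{i,j}K_{ij}M_iM_j^\top$. Put $q=p$ if $p\ge1$ and $q=k$ otherwise, so that $\operatorname{rank}K\le q$.

**Proposition 2.** *For $4r\le d$, $N\ge6+\log k$ and any $p\le N/2$,*
$$\mathbb E\operatorname{tr}((I-P)H)\le C\Big[\mathrm{OPT}+\frac{\omega^2r}N\Big(1+\frac{d\sqrt q}k\Big)\Big].$$
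*With unrounded messages, the summand $1$ can be dropped.*

*Proof. Step 1: the noise.* Condition on $K$, which is independent of the private batches. Write $K=WW^\top$ with $W$ having orthonormal columns. Concatenate the matrices $k^{-1/2}\sum_iW_{ia}M_i$ horizontally over $a$ to form $S$, so that $H=SS^\top$. Form $E_1,E_2$ in the same way from the errors of the first two batches. Each iteration multiplies $Q$ by the symmetric part $\hat H$ of $(S+E_1)(S+E_2)^\top$.

Let $R$ project onto the row space of $S$, which has dimension at most $d$. Put
$$\eta=\|E_1E_2^\top\|+\|E_1R\|^2+\|E_2R\|^2.$$
For a unit vector $x$, we have $|x^\top SE_b^\top x|\le\frac14x^\top Hx+\|E_bR\|^2$. Hence
$$\tfrac12H-\eta I\preceq\hat H\preceq\tfrac32H+\eta I.\tag{12}$$

Apply Lemma 3 to each batch in turn. It replaces $E_b$ by $\tau/\sqrt k$ times a Gaussian matrix with $d$ rows and at most $dq$ columns. For two independent such matrices, restricting $Z'$ to the row space of $Z$ gives $\mathbb E\|ZZ'^\top\|\le Cd\sqrt q$. Also $\mathbb E\|ZR\|^2\le Cd$. Therefore
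$$\mathbb E\eta\le\frac{C\omega^2d\sqrt q}{kN}.\tag{13}$$

Let $\lambda_j$ be the eigenvalues of $H$ in decreasing order. Since $H\preceq\frac1k\sum_iM_iM_i^\top$, we have $r\lambda_{2r+1}\le\sum_{j>r}\lambda_j\le\mathrm{OPT}$. By (12), the $(2r+1)$-st singular value $\zeta$ of $\hat H$ satisfies
$$\zeta\le\frac{3\,\mathrm{OPT}}{2r}+\eta.\tag{14}$$

*Step 2: rounding.* Work in units where $\omega=1$. Except with probability $C/N$, all prompt entries, labels and entries of the initial matrix $Q_0$ are at most $L$ in absolute value. On this event, each iteration amplifies norms and errors by at most a fixed power of $L$. With a large enough constant in the precision, no clipping occurs, and the final iterate is
$$Q=\hat H^TQ_0+\Delta,\qquad\|\Delta\|\le\eta_0^T,\qquad\eta_0=1/N.$$
Here $\hat H^T$ denotes the $T$-th power. The exceptional event contributes at most $C/N$, because $\operatorname{tr}H\le1$. Without rounding, $\eta_0=0$ and there is no exceptional event.

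*Step 3: power iteration.* Let $O_1$ hold the $2r$ eigenvectors of $\hat H$ with largest absolute eigenvalues, and let $O_2$ hold the rest. Given $\hat H$, the matrices $\Omega_b=O_b^\top Q_0$ are independent and Gaussian. Multiplying $(I-P)Q=0$ on the right by $\Omega_1^+$ gives
$$\|(I-P)\hat H^TO_1\|\le(\zeta^T\|\Omega_2\|+\eta_0^T)\|\Omega_1^+\|.$$
Thus $\|(I-P)\hat H^T\|\le(\zeta+\eta_0)^TJ$, where $J=1+(1+\|\Omega_2\|)\|\Omega_1^+\|$. Moreover, $\mathbb E[J^{1/T}\mid\hat H]\le(C\sqrt d)^{1/T}\le C$.

For a unit $x$ with $Px=0$, Jensen's inequality gives $\|\hat Hx\|^T\le\|\hat H^Tx\|$. By (12),
$$x^\top Hx\le2(\zeta+\eta_0)J^{1/T}+2\eta.$$
Use this bound for the top $r$ eigenvalues of $(I-P)H(I-P)$. By interlacing, the remaining eigenvalues sum to at most $\mathrm{OPT}$. Taking expectations with (13) and (14) completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\beta=\frac1k\sum_i\|M_i-\sum_jK_{ij}M_j\|_F^2$. Because $K$ is an orthogonal projector,
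$$\frac1k\sum_i\|(I-P)M_i\|_F^2\le\operatorname{tr}((I-P)H)+\beta.\tag{15}$$
The same holds for the row projector $P'=\hat V\hat V^\top$. Also,
$$\|\hat M_i-M_i\|_F^2\le\|(I-P)M_i\|_F^2+\|M_i(I-P')\|_F^2+\|P(\tilde M_i^3-M_i)P'\|_F^2.\tag{16}$$
The third batch is independent of $P,P'$, so by Lemma 3 the last term has mean at most $C\omega^2r^2/N$. For $p=0$ we have $\beta=0$, and Proposition 2 finishes the proof.

Now let $p\ge2r^2+2$, and let $U,V$ attain $\mathrm{OPT}$. Let $A\in\mathbb R^{k\times r^2}$ have rows $\mathrm{vec}(U^\top M_iV)$. The uploaded labels are
$$Y=A\Omega+F+\Delta_Y.$$
Here $\Omega$ is the $r^2\times p$ Gaussian matrix with columns $\mathrm{vec}(U^\top G_jV)$. The matrix $F$ collects the label noise and the contributions of the residuals $M_i-UU^\top M_iVV^\top$. It is independent of $\Omega$, and its columns are i.i.d. and centered, with mean squared norm $k(\mathrm{OPT}+\sigma^2)$. The rounding error satisfies $\|\Delta_Y\|^2\le k\omega^2/N$ outside the exceptional event of Step 2, on which we use $\beta\le\omega^2$.

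Since $(I-K)Y=0$, we have $(I-K)A=-(I-K)(F+\Delta_Y)\Omega^+$. Therefore
$$\mathbb E\beta\le\mathrm{OPT}+\frac1k\mathbb E\|(I-K)A\|_F^2\le\mathrm{OPT}+\frac{2r^2(\mathrm{OPT}+\sigma^2)}{p-r^2-1}+\frac{C\omega^2}N.$$
Combine this with (15), (16) and Proposition 2. ∎

### B.4 Proof of Corollary 2

Here $F=\Delta_Y=0$ and $\Omega$ is almost surely invertible. Hence $KA=A$ and
$$H=\frac1k\sum_iM_iM_i^\top\succeq\kappa^{-2}UU^\top.$$
It follows that $\max_i\|(I-P)M_i\|_F^2\le\kappa^2\operatorname{tr}((I-P)H)$, and likewise for rows.

Keep $K$ fixed and start from $\hat M_i=0$. At each restart, use fresh batches of size $N_0$. Let $\tilde M_i^b$ be $\hat M_i$ plus the batch average of $(y-\langle G,\hat M_i\rangle)G$. Given the past, Lemma 3 and the unrounded Proposition 2 apply with $\omega_t^2=\max_i\|\hat M_i-M_i\|_F^2$. Applying Lemma 3 also to the maximum over $i$ of the last term in (16) gives
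$$\mathbb E\omega_{t+1}^2\le\frac C{N_0}\Big(\frac{\kappa^2r^2d}k+r^2+\log k\Big)\mathbb E\omega_t^2.$$
Choose $N_0$ to make the factor at most $1/2$. Since $\omega_0^2\le r$, a total of $\lceil\log_2(1/\varepsilon)\rceil$ restarts suffices. ∎

## Appendix C: Proof of Theorem 1

Take $\omega^2=\sigma^2+r$. In the stated range, $L$ is polynomial in $d$, so CoProbe fits the bit budget for large $d$.

**No shared prompt.** The upper bound follows from Theorem 3 and Markov's inequality. For the lower bound, project the outputs as in Appendix A.4, so that $\mathrm{err}\le4r$. A successful protocol then has $\mathbb E\,\mathrm{err}\le0.5r$ on the signed ensemble. Theorem 2 gives the claim.

**One shared prompt, lower bound.** Let all tasks equal one matrix $M$. Sampling frames at random gives $e^{cd}$ matrices $UV^\top$ with pairwise squared distances in $[r,4r]$. A successful protocol identifies $M$ among them from the average output. However the prompts are shared, the Kullback–Leibler divergence between two data laws is at most $2kNr/\sigma^2$. Fano's inequality gives $N\ge c'd/k$.

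**One shared prompt, upper bound.** Write $M_i=U\Lambda_iV^\top$. With $p=1$,
$$H=\frac k{\|Y\|^2}\,U\Xi\Xi^\top U^\top,\qquad\Xi=\frac1k\sum_iY_i\Lambda_i.$$
We show that $\sigma_r(\Xi)$ is bounded below independently of $d$ and $k$. Rounding changes $\Xi$ and $\|Y\|/\sqrt k$ by $o(1)$ with probability $1-o(1)$, so it suffices to treat exact labels.

Identify $r\times r$ matrices with vectors, and let $\Sigma=\frac1k\sum_i\mathrm{vec}(\Lambda_i)\mathrm{vec}(\Lambda_i)^\top$. With $g=U^\top G_1V$, which is Gaussian,
$$\Xi=\Sigma g+\frac\sigma k\sum_i\epsilon^i_1\Lambda_i.$$
Thus $f(g,\epsilon)=\det\Xi$ is a homogeneous polynomial of degree $r$ in standard normal variables.

Let $R$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\theta=(2\kappa r)^{-2}$. The average of $\|(I-R)\Lambda_i\|_F^2$ is at most $r^2\theta=(2\kappa)^{-2}$. So some $i$ has $\sigma_r(R\Lambda_i)\ge1/(2\kappa)$. Moreover, $R\Lambda_i=\Sigma g_0$ for some $g_0$ with $\|g_0\|_F\le\sqrt r/\theta$.

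The top Hermite component of $f$ shows that $\|f\|_{L^2}$ is at least the Frobenius norm of its symmetric coefficient tensor. Therefore
$$\|f\|_{L^2}\ge\frac{|f(g_0,0)|}{\|g_0\|_F^r}\ge\Big(\frac\theta{2\kappa\sqrt r}\Big)^r.$$

The Carbery–Wright inequality states that a nonzero polynomial of degree $r$ in any number of standard normals satisfies $\Pr(|f|\le t\|f\|_{L^2})\le Crt^{1/r}$. Hence $|\det\Xi|\ge c'$ with probability at least $0.99$. By Markov's inequality, $\|\Xi\|\le\|Y\|/\sqrt k\le10\omega$ with probability at least $0.99$. Since $\sigma_r(\Xi)\ge|\det\Xi|/\|\Xi\|^{r-1}$, on both events
$$H\succeq c''UU^\top$$
for some $c''=c''(r,\kappa,\sigma)>0$. The corresponding row matrix satisfies the same bound.

On these events, $\max_i\|(I-P)M_i\|_F^2\le\operatorname{tr}((I-P)H)/c''$, and likewise for rows. Proposition 2 with $q=1$, inequality (16) and Markov's inequality now give
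$$\mathrm{err}\le\frac{C'(1+d/k)}N$$
with probability at least $0.9$. Taking $N$ to be a large enough multiple of $d/k+\log d$ completes the proof. ∎
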